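# Robust Sparse Mean Estimation without Fourth Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a $k$-sparse mean in $\mathbb R^d$ when the covariance is bounded by the identity and an $\epsilon$ fraction of the samples is corrupted. The optimal error is of order $\sqrt\epsilon$. Diakonikolas, Kane, Lee and Pensia attain it in polynomial time from $O(k^2\log d/\epsilon)$ samples, provided that every coordinate also has a bounded fourth moment. We settle, for statistical query algorithms, whether this proviso can be dropped, and we identify a weaker hypothesis that replaces it:

1. With bounded covariance alone, an algorithm making $d^t$ statistical queries needs the accuracy of $k^{2+\Omega(1/t)}/\epsilon$ samples. Hence no algorithm with polynomially many queries succeeds at sample size $k^{2+o(1)}\operatorname{polylog}(d)/\epsilon$.
2. If products of two *distinct* centered coordinates have second moment at most $V$, then $O(k^2(V+1/\epsilon)\log d)$ samples suffice in polynomial time, even if no coordinate has a finite moment of order above two.

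To our knowledge, all earlier lower bounds for error $O(\sqrt\epsilon)$ stop at exponent two in $k$. Our hard distributions have log-normal volatilities with a hidden common factor.

## 1 Introduction

Estimating a mean from contaminated data has been a basic problem of robust statistics since the work of Huber [Hub64]. Efficient estimators with dimension-free error are now available [DKK+16, LRV16], and they need very little from the distribution: a covariance bound $\Sigma\preceq I$ yields the optimal error $O(\sqrt\epsilon)$. Their sample complexity is linear in the dimension, which is prohibitive when there are many features and few of them matter.

If the mean is $k$-sparse, about $k\log d/\epsilon$ samples suffice information-theoretically, again with only a covariance bound [Dep20]. Efficient algorithms appear to need more. For Gaussian data, the known algorithms use about $k^2\log d$ samples [BDLS17], and there is good evidence that the exponent two is necessary [DKS17, BB20].

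Diakonikolas, Kane, Lee and Pensia [DKLP22] extended the quadratic upper bound to heavy tails. Besides $\Sigma\preceq I$, they assume $\mathbb E(X_j-\mu_j)^4=O(1)$ for every coordinate $j$. This hypothesis is needed neither by efficient dense estimators nor by inefficient sparse ones. Their work leaves open whether efficient sparse estimators need it. We address this question in two settings:

1. **Bounded covariance:** we assume only $\Sigma\preceq I$.
2. **Bounded cross moments:** we also assume $\mathbb E(X_j-\mu_j)^2(X_l-\mu_l)^2\le V$ for $j\ne l$.

In the first setting, we show that no efficient statistical query algorithm attains the quadratic sample complexity. In the second, we recover the guarantee of [DKLP22]. The obstruction is therefore the tendency of different coordinates to be large at the same time. Heavy marginal tails alone do no harm.

The idea of the lower bound is as follows. Outliers can cancel the mean, but doing so leaves a correlation of order $1/k$ between pairs of support coordinates. With light tails, this correlation is visible from about $k^2$ samples. We give the support coordinates a common random volatility factor, which is small on most samples and very large on a few. The correlation is then carried by the typical samples, while the noise in its estimate comes from the rare ones.

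An inefficient estimator removes the rare samples by trimming separately for each candidate support. We make this expensive. The factor is described by a secret string, of which each coordinate reveals only an $O(1/t)$ fraction. As a result, two instances that share a pair of support coordinates usually place the signal on different samples, and their likelihood ratios have correlation well below $1/k^2$.

For the upper bound, we clip each coordinate and bound the second moment matrix of the part that was removed. Its diagonal is controlled by the variances. Its off-diagonal entries involve only events on which two coordinates are both large, and these are controlled by $V$.

### 1.1 Related work

Balakrishnan, Du, Li and Singh [BDLS17] gave the first efficient robust sparse estimators, using the semidefinite relaxation of [dGJL07]. Faster methods appear in [DKK+19, Pen24]. The closest work to ours is [DKLP22]. Our algorithm follows its scheme of batching, clipping and filtering; what changes is the clipping level and the concentration argument.

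Quadratic lower bounds for Gaussian inliers were proved for statistical queries in [DKS17], and by average-case reductions in [BB20]. Larger exponents are known for the harder task of beating error $\sqrt\epsilon$ under stronger moment assumptions [DKK+22]. Our bound concerns error $O(\sqrt\epsilon)$ itself.

We use several existing tools. The passage from correlations to query complexity is the method of [FGR+17], and the notion of degree in the samples is from [BBH+21]. The secret is distributed by a set system with small intersections, as in [NW94]. We control the volatility factor with Kahane's convexity inequality [Kah85]. To find a well-behaved subset of the data, we trim for each semidefinite test matrix and then apply the minimax theorem, as in [CAT+20, DKP20, DKLP22]; see also [SCV18]. Our analysis of the filter is a standard one, close to [ZJS22].

**Recent work:** Iakovidis and Pensia [IP26] give a faster heavy-tailed estimator that uses $O(k^4\log d/\epsilon)$ samples. It retains the coordinatewise fourth moment hypothesis.

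### 1.2 Notation

We write $\|x\|$ for the Euclidean norm, and $\|x\|_{2,k}$ for the maximum of $\langle v,x\rangle$ over $k$-sparse unit vectors $v$. For $M\succeq0$, put $\|x\|_M^2=x^\top Mx$. Let
$$\mathcal M=\Big\{M\succeq0:\ \operatorname{tr}M\le1,\ \sum_{j,l}|M_{jl}|\le k\Big\}.$$
This set contains $vv^\top$ for every $k$-sparse unit vector $v$. Logarithms are natural, $d\ge2$, and $C$ denotes an absolute constant that may change between occurrences.

## 2 Main Results

**Definition 1.** An *$\epsilon$-corrupted sample* from $\mathcal D$ is obtained by drawing $n$ independent points from $\mathcal D$ and letting an adversary, who sees all of them, replace at most $\epsilon n$. An *$\epsilon$-contamination* of $\mathcal D$ is a distribution $(1-\epsilon)\mathcal D+\epsilon\mathcal Q$, with $\mathcal Q$ arbitrary.

Our algorithm handles the first model. Our lower bounds hold already in the second.

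**Assumption 2.** The distribution $\mathcal D$ on $\mathbb R^d$ has a $k$-sparse mean $\mu$ and covariance $\Sigma\preceq I$.

**Definition 3** ([FGR+17]). Given a query $\varphi:\mathbb R^d\to[0,1]$ with $a=\mathbb E_P\varphi$, the oracle $\mathrm{VSTAT}_P(n)$ returns any number within $\max\{1/n,\sqrt{a(1-a)/n}\}$ of $a$.

This is the accuracy that $n$ samples provide. Queries are arbitrary functions, so they may clip, normalize or discard a point in any way.

**Theorem 4.** There are absolute constants $c,k_0>0$ with the following property. Let $k\ge k_0$ be a power of two, and let
$$1\le t\le\frac{c\log k}{\log\log k},\qquad 1\le R\le k^{c/t},\qquad 0<\epsilon\le\frac1{144R^2},\qquad n\le\frac{k^{2+c/t}}{\epsilon}.$$
Then there is a dimension $d=k^{\Theta(t)}$ in which no randomized algorithm can do the following. For every $\epsilon$-contamination $P$ of a distribution satisfying Assumption 2, make at most $d^t$ queries to $\mathrm{VSTAT}_P(n)$ and, with probability at least $2/3$, return $\hat\mu$ with
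$$\|\hat\mu-\mu\|_{2,k}\le R\sqrt\epsilon .$$

Since $\|\cdot\|_{2,k}\le\|\cdot\|$, the theorem also applies to Euclidean error. It has the following consequence for the guarantee of [DKLP22].

**Corollary 5.** Fix $R\ge1$, $a\ge1$ and $0<\epsilon\le1/(144R^2)$. Consider a statistical query algorithm that achieves error $R\sqrt\epsilon$ with probability $2/3$ under Assumption 2, for all $k$ and $d$.

1. If it uses $n\le k^{2+o(1)}(\log d)^a/\epsilon$, then its number of queries is not bounded by any polynomial in $d$.
2. If it uses $n\le k^2(\log d)^a/\epsilon$, then it makes $d^{\Omega_a(\log k/\log\log k)}$ queries for infinitely many pairs $(k,d)$.

The same instances are hard for low-degree tests. In the next statement, the dependence of a test on any single sample is unrestricted.

**Theorem 6.** Take the parameters of Theorem 4. There is a mean-zero distribution $P_0$ satisfying Assumption 2, and a random $\epsilon$-contamination $P_S$ of a distribution satisfying Assumption 2 with $\|\mu\|>2R\sqrt\epsilon$, such that the following holds. If $T$ is a sum of square-integrable functions, each depending on at most $t^2$ of the $n$ samples, then
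$$\big|\mathbb E_S\mathbb E_{P_S^{\otimes n}}T-\mathbb E_{P_0^{\otimes n}}T\big|\le2k^{-c/t}\sqrt{\operatorname{Var}_{P_0^{\otimes n}}T}.$$

For the positive result, we bound only moments that involve two different coordinates.

**Assumption 7.** Assumption 2 holds, and $\mathbb E(X_j-\mu_j)^2(X_l-\mu_l)^2\le V$ for all $j\neq l$.

**Theorem 8.** Suppose Assumption 7 holds, and let $0<\epsilon\le1/200$ and $0<\delta<1/2$. There is a polynomial-time algorithm which, given $k,\epsilon,V$ and an $\epsilon$-corrupted sample of size
$$n\ge C\Big(k^2\big(V+\tfrac1\epsilon\big)\log d+\frac{\log(1/\delta)}{\epsilon}\Big),$$
returns $\hat\mu$ with $\|\hat\mu-\mu\|=O(\sqrt\epsilon)$ with probability at least $1-\delta$.

By Cauchy–Schwarz, one may take $V=\max_j\mathbb E(X_j-\mu_j)^4$, which recovers the sample complexity of [DKLP22]. If the coordinates are pairwise independent, one may take $V=1$ whatever their tails.

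**Remark:** Theorems 4 and 6 are unconditional statements about restricted models of computation. They exclude the sample size $k^{2+o(1)}\operatorname{polylog}(d)/\epsilon$, but they do not determine the optimal exponent, because the excess $c/t$ shrinks as the query budget grows. We do not decide whether $\operatorname{poly}(k,\log d,1/\epsilon)$ samples suffice in polynomial time under Assumption 2 alone. Constants are not optimized.

## 3 Construction and Algorithm

### 3.1 Hard Instances with Bounded Covariance

**Parameters.** Take $c=10^{-9}$ and assume throughout that $k$ exceeds a large absolute constant. Let $q$ be the power of two in $[2^{13}t,2^{14}t)$, and set
$$\ell=\lceil1200\,q\log k\rceil,\qquad m=\ell q,\qquad A=\frac{\log k}{400},\qquad B=\frac Aq,\qquad \lambda=k^{c/t},$$
$$\alpha=\frac1{144R^2},\qquad p=\frac\epsilon\alpha\le1,\qquad \tau=\frac{e^{-B/20}}{64}.$$
The hypotheses of Theorem 4 give
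$$q\le\log k\le\lambda,\qquad R\le\lambda,\qquad e^{B/2}\ge\lambda^{20},\qquad np\le k^3.\tag{1}$$

**The set system.** Let $\mathbb I$ be a vector space over $\mathbb F_2$ with $k$ elements. Lemma 14 provides sets $C_i\subseteq[m]$, for $i\in\mathbb I$, such that
$$|C_i|=\ell,\qquad |C_i\cap C_{i'}|\text{ depends only on }i-i',\qquad |C_i\cap C_{i'}|\le\frac{21\,\ell}{20\,q}\quad(i\ne i').\tag{2}$$

**Coordinates.** A coordinate is a triple $j=(i,a,y)$ with $i\in\mathbb I$, $a\in\{\pm1\}^{C_i}$ and $y\in[k]$. Thus $d=k^22^\ell$, so that $d\le4^\ell$ and $d=k^{\Theta(t)}$.

Associate with $j$ the vector $v(j)=\sqrt{A/\ell}\;a\in\mathbb R^m$, where $a$ is extended by zeros. For $v,\omega\in\mathbb R^m$, write
$$f_v(\omega)=\exp\big(\langle v,\omega\rangle-\|v\|^2/2\big).$$
If $\omega\sim\mathcal N(0,I_m)$, then $\mathbb Ef_v(\omega)=1$.

**The null distribution $P_0$.** With probability $1-p$, the sample is *inactive* and $X=0$. Otherwise it is *active*: draw $\omega\sim\mathcal N(0,I_m)$ and independent uniform signs $\sigma_j$, and set
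$$X_j=\sqrt{\frac{f_{v(j)}(\omega)}{2p}}\;\sigma_j.\tag{3}$$
This distribution has mean zero and covariance $I/2$.

**The secret.** Draw $S=(u,y)$ uniformly from $\{\pm1\}^m\times[k]^{\mathbb I}$. The hidden support consists of the $k$ coordinates $j_i=(i,u|_{C_i},y_i)$. Put
$$v_i=v(j_i),\qquad \bar v=\frac1q\sqrt{\frac A\ell}\;u.$$
By (2),
$$\|v_i\|^2=A,\qquad\langle v_i,\bar v\rangle=\|\bar v\|^2=B,\qquad\langle v_i,v_{i'}\rangle\le\tfrac{21}{20}B\quad(i\ne i').\tag{4}$$

Abbreviate $f_i=f_{v_i}$. Let $F=f_{\bar v}$, which is the common volatility factor, and let $N=k^{-1}\sum_if_i$. Define
$$\mathcal G=\Big\{\omega:\ N\ge\tau F,\ \ \max_i\sqrt{f_i}\le k^{1/20}F\Big\},\qquad\theta_i(\omega)=\frac{\sqrt{f_i}}{\sqrt k\,N}\,\mathbf 1_{\mathcal G}.$$
For every $\omega$ and every $|b|\le1/\alpha$,
$$|b|\,\theta_i\le144R^2\cdot64\,e^{B/20}\,k^{-9/20}\le k^{-2/5}.\tag{5}$$

**The planted distribution $P_S$.** This differs from $P_0$ only in the signs of active samples. For each active sample, independently of $\omega$, draw
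$$b=\begin{cases}1&\text{with probability }1-\alpha,\\-(1-\alpha)/\alpha&\text{with probability }\alpha.\end{cases}$$
Given $(\omega,b)$, the signs are independent. They satisfy $\mathbb E[\sigma_{j_i}\mid\omega,b]=b\,\theta_i(\omega)$, which is possible by (5), and all other signs are uniform. Then $X$ is given by (3).

Note that $\mathbb Eb=0$ and $\mathbb Eb^2\le1/\alpha$. The *outliers* are the active samples with $b\ne1$, and they have probability $p\alpha=\epsilon$. Let $\mathcal D_S$ be the law of $X$ conditioned on not being an outlier. Then $P_S$ is an $\epsilon$-contamination of $\mathcal D_S$.

### 3.2 Algorithm for Bounded Cross Moments

**Algorithm 1** (input: the sample, $k$, $\epsilon$, $V$)

1. Set $s=\lfloor1/(100\epsilon)\rfloor$, $r=\lfloor n/s\rfloor$, $W=3+V/s$ and $L=4\sqrt{kW}$.
2. Form $r$ disjoint batches of size $s$. Let $Z_i$ be the sum of batch $i$ divided by $\sqrt s$.
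3. Let $a$ be the coordinatewise median of the $Z_i$. Obtain $Y_i$ by clipping coordinate $j$ of $Z_i$ to $[a_j-L,a_j+L]$, for every $j$.
4. Set $w_i=1/r$ for all $i$, and repeat the following.
   - Let $\bar Y=\sum_iw_iY_i/\sum_iw_i$.
   - Find $M\in\mathcal M$ that maximizes $\sum_iw_i\|Y_i-\bar Y\|_M^2$ within a factor of two.
   - If the value found is at most $200$, go to Step 5.
   - Otherwise, put $\rho_i=\|Y_i-\bar Y\|_M^2$ and replace $w_i$ by $w_i\big(1-\rho_i/\max_{i':\,w_{i'}>0}\rho_{i'}\big)$.
5. Return $\bar Y/\sqrt s$ with all but its $k$ entries of largest magnitude set to zero.

## 4 Analysis under Deterministic Assumptions

This section analyzes the construction and the algorithm, given three facts that are proved in Section 5: the existence of the set system (2), the bound $\mathbb P(\mathcal G)\ge1/2$, and Assumption 12 below.

### 4.1 Analysis of the Hard Instances

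We first check that the inliers are admissible and that their mean is far from zero.

**Lemma 9.** If $\mathbb P(\mathcal G)\ge1/2$, then $\mathcal D_S$ satisfies Assumption 2, and its mean satisfies $\|\mu_S\|>2R\sqrt\epsilon$.

*Proof.* Put $g_i=\mathbf 1_{\mathcal G}f_i/N$. Then $\sqrt{f_i}\,\theta_i=g_i/\sqrt k$ and $\sum_ig_i=k\mathbf 1_{\mathcal G}$.

By (2) and (4), translating the index $i$ preserves the joint law of the Gaussian variables $(\langle v_i,\omega\rangle)_i$ and $\langle\bar v,\omega\rangle$. It also leaves $N$ and $\mathcal G$ unchanged. Hence all the $g_i$ have the same expectation, and $\mathbb Eg_i=\mathbb P(\mathcal G)$.

Under $\mathcal D_S$, a sample is active with probability $p'=(p-\epsilon)/(1-\epsilon)\in[p/2,p]$, and every active sample has $b=1$. So $\mu_S$ is supported on the coordinates $j_i$, where it equals $p'\,\mathbb P(\mathcal G)/\sqrt{2pk}$. Therefore
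$$\|\mu_S\|\ge\frac{\sqrt p}{4\sqrt2}=\frac{3R\sqrt\epsilon}{\sqrt2}>2R\sqrt\epsilon .$$

Regard $g$ as a vector supported on the coordinates $j_i$. Given $\omega$, the signs are independent and have variance at most one. Thus
$$\mathbb E_{\mathcal D_S}XX^\top\preceq\frac{p'}{2p}\Big(I+\frac1k\,\mathbb E\,gg^\top\Big).$$
The symmetric matrix $\mathbb E\,gg^\top$ has nonnegative entries, and its row sums are at most $k\,\mathbb P(\mathcal G)\le k$. Its operator norm is therefore at most $k$, and the right side is at most $I$. ∎

We next bound the correlation between two instances. We work on an enlarged sample space that records whether a sample is active and, if it is, the pair $(\omega,\sigma)$. The vector $X$ is a function of this record that does not depend on $S$, so lower bounds on the enlarged space apply to $X$.

The likelihood ratio $L_S=dP_S/dP_0$ equals $1$ on inactive samples. On active samples,
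$$L_S(\omega,\sigma)=\mathbb E_b\prod_{i\in\mathbb I}\big(1+b\,\theta_i(\omega)\,\sigma_{j_i}\big).$$

Let $S'=(u',y')$ be another secret, and mark its associated objects with primes. Define
$$\chi(S,S')=\mathbb E_{P_0}(L_S-1)(L_{S'}-1),\qquad O=\{i:\ j_i=j_i'\}.$$
Expand both products, and use the orthonormality of monomials in $\sigma$ together with $\mathbb Eb=0$. This gives
$$\chi(S,S')=p\sum_{J\subseteq O,\ |J|\ge2}\big(\mathbb E\,b^{|J|}\big)^2\;\mathbb E_\omega\prod_{i\in J}\theta_i\theta_i'\ \ge0 .\tag{6}$$

Call $S$ and $S'$ *far* if $\langle u,u'\rangle\le m/16$, and *close* otherwise. The next lemma is the main step of the lower bound.

**Lemma 10.** If $S$ and $S'$ are far, then $\chi(S,S')\le\gamma:=\epsilon k^{-2}\lambda^{-3}$.

*Proof.* We bound the overlap, then the terms of (6) with $|J|=2$, and then the remaining terms.

**The overlap.** The strings $u$ and $u'$ agree on a set $D\subseteq[m]$ of size at most $17m/32$. Every $C_i$ with $i\in O$ lies in $D$. Write $h=|O|$, and assume $h\ge2$, since otherwise $\chi=0$. Cauchy–Schwarz, applied to $\sum_{i\in O}\mathbf 1_{C_i}$, gives
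$$(h\ell)^2\le|D|\sum_{i,i'\in O}|C_i\cap C_{i'}|\le\frac{17\ell q}{32}\Big(h\ell+\frac{21h^2\ell}{20q}\Big).$$
Thus $h\le\frac{17}{32}\big(q+\frac{21}{20}h\big)$, which implies $h\le2q$.

**Pairs.** Let $i_1\ne i_2$ belong to $O$. The vectors $v_{i_1}$ and $v_{i_2}$ are the same for both secrets. By the definitions of $\mathcal G$ and $\mathcal G'$,
$$\theta_{i_1}\theta_{i_1}'\theta_{i_2}\theta_{i_2}'\le\frac{f_{i_1}f_{i_2}}{k^2\tau^4F^2F'^2}=\frac{\exp\big(\langle z,\omega\rangle-A+2B\big)}{k^2\tau^4},\qquad z=v_{i_1}+v_{i_2}-2\bar v-2\bar v'.$$
By (4), each of $v_{i_1},v_{i_2}$ has inner product $B$ with each of $\bar v,\bar v'$. Hence
$$\tfrac12\|z\|^2=A+\langle v_{i_1},v_{i_2}\rangle-4B+4\langle\bar v,\bar v'\rangle .$$
Since the secrets are far, $\langle\bar v,\bar v'\rangle=B\langle u,u'\rangle/m\le B/16$. Also $\tau^{-4}=64^4e^{B/5}$. Taking the Gaussian expectation, we obtain
$$\mathbb E\,\theta_{i_1}\theta_{i_1}'\theta_{i_2}\theta_{i_2}'\le\frac{64^4}{k^2}\exp\Big(\Big(\frac15+\frac{21}{20}-2+\frac14\Big)B\Big)=\frac{64^4}{k^2}\,e^{-B/2}.$$
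There are at most $2q^2$ pairs, and each has coefficient $(\mathbb Eb^2)^2\le\alpha^{-2}$.

**Larger sets.** By (5), the terms with $|J|\ge3$ in the sum in (6) add up to at most
$$\sum_{e\ge3}\big(2q\,k^{-4/5}\big)^e\le16q^3k^{-12/5}\le k^{-2}e^{-B/2}.$$
The last step uses $q\le\log k$ and $e^{B/2}\le k^{1/800}$.

Combining these bounds with $p=144R^2\epsilon$ and (1),
$$\chi(S,S')\le C\epsilon R^6q^2k^{-2}e^{-B/2}\le\epsilon k^{-2}\lambda^{9-20}\le\gamma .\qquad∎$$

Close pairs can be strongly correlated, but they are rare.

**Lemma 11.** For independent secrets $S,S'$ and every integer $1\le e\le t^2$,
$$\mathbb E\big[\chi(S,S')^e\,\mathbf 1\{S,S'\text{ close}\}\big]\le3p^e\exp(-m/512).$$

*Proof.* Let $H$ be the number of indices $i$ with $y_i=y_i'$. Then $|O|\le H$. By (5) and (6), $\chi\le p(1+k^{-4/5})^H$. Since $e\le\log^2k$, it follows that $\chi^e\le p^e2^H$.

The variable $H$ is binomial with parameters $k$ and $1/k$, so $\mathbb E2^H=(1+1/k)^k\le3$. It is independent of $(u,u')$. Finally, Hoeffding's inequality gives $\mathbb P(\langle u,u'\rangle>m/16)\le\exp(-m/512)$. ∎

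### 4.2 Analysis of the Algorithm

Write $\nu=\sqrt s\,\mu$. The algorithm needs one property of the clipped batches.

**Assumption 12.** There is a set $G\subseteq[r]$ with $|G|\ge0.9r$ such that
$$\frac1r\sum_{i\in G}\|Y_i-\nu\|_M^2\le66\qquad\text{for all }M\in\mathcal M.$$

**Lemma 13.** Under Assumption 12, Algorithm 1 makes at most $r$ weight updates and returns $\hat\mu$ with $\|\hat\mu-\mu\|\le1500\sqrt\epsilon$.

*Proof.* Let $w_+$ and $w_-$ be the total weights inside and outside $G$. We always have $w_-\le0.1$. We show by induction that $w_+-w_-\ge0.8$, which is true initially.

Consider an update. Let $T_+$ and $T_-$ be the sums of $w_i\rho_i$ inside and outside $G$, so that $T_++T_->200$. A weighted mean minimizes the weighted sum of squared distances. So if $w_-=0$, Assumption 12 would give $T_++T_-\le66$. Hence $w_->0$.

Let $\Delta$ be the $\|\cdot\|_M$-distance between the weighted means inside and outside $G$. Decomposing each sum around its own mean gives
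$$T_+\le66+\frac{w_+w_-^2\,\Delta^2}{(w_++w_-)^2},\qquad T_-\ge\frac{w_-w_+^2\,\Delta^2}{(w_++w_-)^2}.$$
Therefore $T_+\le66+(w_-/w_+)T_-\le66+T_-/8$.

If $T_+>T_-$, this would imply $T_+<76$ and $T_++T_-<152$, a contradiction. So the update removes at least as much weight outside $G$ as inside it, which completes the induction. Each update sets a positive weight to zero, so there are at most $r$ updates.

At termination, $\sum_iw_i\|Y_i-\bar Y\|_M^2\le400$ for every $M\in\mathcal M$. Summing over $G$ with weights $w_i$, we get
$$0.8\,\|\bar Y-\nu\|_M^2\le2\cdot400+2\cdot66 .$$
Thus $\|\bar Y-\nu\|_{2,k}\le35$. Since $s\ge1/(200\epsilon)$, the vector $x=\bar Y/\sqrt s$ satisfies $\|x-\mu\|_{2,k}\le500\sqrt\epsilon$.

Let $K$ be the support of $\mu$, and let $\hat K$ be the set of $k$ entries kept in Step 5. Then
$$\|x_{K\setminus\hat K}\|\le\|x_{\hat K\setminus K}\|\le\|x-\mu\|_{2,k}.$$
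Consequently,
$$\|\hat\mu-\mu\|\le\|(x-\mu)_{\hat K}\|+\|(x-\mu)_{K\setminus\hat K}\|+\|x_{K\setminus\hat K}\|\le3\|x-\mu\|_{2,k}.\qquad∎$$

## 5 Concentration

We now prove the three facts used in Section 4.

**Lemma 14.** There are sets $C_i\subseteq[m]$ satisfying (2).

*Proof.* Let $\mathbb Y$ be a vector space over $\mathbb F_2$ with $q$ elements, and identify $[m]$ with $[\ell]\times\mathbb Y$. Draw independent uniform linear maps $h_1,\dots,h_\ell:\mathbb I\to\mathbb Y$, and put $C_i=\{(x,h_x(i)):x\in[\ell]\}$.

Then $|C_i\cap C_{i'}|$ is the number of $x$ with $h_x(i-i')=0$. For $i\neq i'$, it is binomial with parameters $\ell$ and $1/q$. By the Chernoff bound, it exceeds $21\ell/(20q)$ with probability at most $\exp(-\ell/(1200q))\le1/k$. There are only $k-1$ nonzero differences, so some choice of the maps works. ∎

The next lemma shows that the average volatility $N$ is usually not much smaller than the common factor $F$. The ratio $N/F$ need not have bounded variance, so we use a Gaussian comparison.

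**Lemma 15.** For every secret, $\mathbb P(\mathcal G)\ge1/2$.

*Proof.* By (4), $\log(\sqrt{f_i}/F)$ is Gaussian with mean $-A/4+B/2\le0$ and variance $\|v_i/2-\bar v\|^2=A/4$. The second condition in $\mathcal G$ therefore fails with probability at most
$$k\exp\Big(-\frac{(\log k/20)^2}{A/2}\Big)=\frac1k .$$

For the first condition, put $\xi_i=\langle v_i-\bar v,\omega\rangle$. By (4),
$$\frac NF=\frac1k\sum_ie^{\xi_i-\mathbb E\xi_i^2/2},\qquad\mathbb E\xi_i^2\le A,\qquad\mathbb E\xi_i\xi_{i'}\le\frac B{20}\quad(i\ne i').$$
Let $\zeta_i=\sqrt{B/20}\,\eta_*+\sqrt A\,\eta_i$, where $\eta_*$ and the $\eta_i$ are independent standard Gaussians. The covariance of $\zeta$ dominates that of $\xi$ entrywise. Moreover,
$$\frac1k\sum_ie^{\zeta_i-\mathbb E\zeta_i^2/2}=U_0U_1,\qquad U_0=e^{\sqrt{B/20}\,\eta_*-B/40},\qquad U_1=\frac1k\sum_ie^{\sqrt A\,\eta_i-A/2}.$$

Apply Lemma 17 to the convex function $\Psi(x)=(2-x/\tau)_+$. For $x\ge0$ it satisfies $\mathbf 1\{x<\tau\}\le\Psi(x)\le2\cdot\mathbf 1\{x<2\tau\}$. Hence
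$$\mathbb P(N<\tau F)\le2\,\mathbb P(U_0U_1<2\tau)\le2\,\mathbb P(U_0<4\tau)+2\,\mathbb P(U_1<1/2).$$
Markov's inequality gives $\mathbb P(U_0<4\tau)\le4\tau\,\mathbb EU_0^{-1}=4\tau e^{B/20}=1/16$. Chebyshev's inequality gives $\mathbb P(U_1<1/2)\le4e^A/k$.

Altogether, $\mathbb P(\mathcal G^c)\le1/k+1/8+8e^A/k\le1/2$. ∎

We turn to the algorithm. The next proof never uses the fourth moment of a single coordinate.

**Lemma 16.** Under the hypotheses of Theorem 8, Assumption 12 holds with probability at least $1-\delta$.

*Proof.* Let $z_i+\nu$ be the value that $Z_i$ had before corruption. The $z_i$ are independent copies of a centered vector $z$ with covariance $\Sigma$. For $j\ne l$,
$$\mathbb Ez_j^2z_l^2\le V/s+\Sigma_{jj}\Sigma_{ll}+2\Sigma_{jl}^2\le W .$$
The bound on $n$ gives $r\ge C(k^2W\log d+\log(1/\delta))$, with $C$ as large as we wish. At most $\epsilon n\le r/50$ batches are corrupted. Let $U$ be the set of the other batches.

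**The clipping center.** We have $\mathbb P(|z_j|>2)\le1/4$. By Hoeffding's inequality and a union bound, with probability at least $1-de^{-r/72}$, every coordinate $j$ has $|z_{ij}|\le2$ for at least $2r/3$ batches. Since $2/3-1/50>1/2$, this implies $\|a-\nu\|_\infty\le2$.

Let $\phi$ clip each coordinate to $[-L,L]$. On the event above, for $i\in U$, the vectors $Y_i-\nu$ and $\phi(z_i)$ differ by at most $2$ in each coordinate. They agree in every coordinate with $|z_{ij}|\le L/2$. Therefore
$$\|Y_i-\nu\|_M^2\le H_M(z_i),\qquad H_M(z):=2\|\phi(z)\|_M^2+8\sum_{j,l}|M_{jl}|\,\mathbf 1\{|z_j|>L/2\}.\tag{7}$$
The functions $H_M$ do not depend on the adversary.

**The population bound.** Let $z^+=z-\phi(z)$. Then $\mathbb E(z_j^+)^2\le1$. For $j\ne l$,
$$\mathbb E|z_j^+z_l^+|\le\mathbb E\big[|z_jz_l|\,\mathbf 1\{|z_j|>L,\ |z_l|>L\}\big]\le\frac W{L^2}\le\frac1k .$$
Fix $M\in\mathcal M$. The trace constraint handles the diagonal terms and the entrywise constraint handles the others, so $\mathbb E\|z^+\|_M^2\le2$. Since $\mathbb E\|z\|_M^2\le1$, we conclude that $\mathbb E\|\phi(z)\|_M^2\le6$.

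**Uniformity in $M$.** Apply Lemma 18 to each of the following families of variables. The last column bounds the expected maximum deviation of their empirical means, using $r\ge Ck^2W\log d$.

| Variable | Variance at most | Magnitude at most | Expected maximum deviation at most |
|---|---|---|---|
| $\phi(z)_j\phi(z)_l$, $j\neq l$ | $W$ | $16kW$ | $1/k$ |
| $\phi(z)_j^2$ | $16kW$ | $16kW$ | $1$ |
| $\mathbf 1\{\lvert z_j\rvert>L/2\}$ | $1$ | $1$ | $1/k$ |

The variables in the last row have mean at most $4/L^2\le1/k$. It follows that
$$\mathbb E\sup_{M\in\mathcal M}\frac1r\sum_{i=1}^rH_M(z_i)\le2(6+1+1)+8k\cdot\frac2k=32 .$$

Now define
$$\Phi=\sup_{M\in\mathcal M}\frac1r\sum_{i=1}^r\min\{H_M(z_i),1000\}.$$
Then $\mathbb E\Phi\le32$, and changing one $z_i$ changes $\Phi$ by at most $1000/r$. By the bounded differences inequality, $\Phi\le33$ with probability at least $1-\exp(-2r/10^6)$. The two failure probabilities so far sum to at most $\delta$.

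**One set for all $M$.** On the intersection of the two events, (7) gives
$$\max_{M\in\mathcal M}\ \min_{x\in[0,1]^U}\ \frac1r\sum_{i\in U}\Big(x_i\|Y_i-\nu\|_M^2+1000(1-x_i)\Big)\le33 .$$
The objective is affine in each argument, and both domains are compact and convex. By the minimax theorem, a single $x$ achieves the bound $33$ for every $M$.

Take $G=\{i\in U:x_i\ge1/2\}$. Then $r^{-1}\sum_{i\in G}\|Y_i-\nu\|_M^2\le66$ for every $M\in\mathcal M$. Also $|U\setminus G|\le0.066r$, so $|G|\ge0.9r$. ∎

## A Proof of Main Theorems

In Sections A.1 and A.3 we use the instances of Section 3.1, which are admissible by Lemmas 9, 14 and 15. The bound on $n$ gives $n\gamma\le\lambda^{-2}\le1/4$.

### A.1 Proof of Theorem 4

Fix a query $\varphi$. Write $a_0=\mathbb E_{P_0}\varphi$, $a_S=\mathbb E_{P_S}\varphi$ and $\Delta_S=a_S-a_0$. Say that $\varphi$ *exposes* $S$ if $a_0$ is not a legal answer of $\mathrm{VSTAT}_{P_S}(n)$. In that case $|\Delta_S|>1/n$ and $n\Delta_S^2>a_S(1-a_S)$. Therefore
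$$\operatorname{Var}_{P_0}\varphi\le a_0(1-a_0)\le a_S(1-a_S)+|\Delta_S|\le2n\Delta_S^2 .$$
A query with zero variance under $P_0$ exposes nothing, because $P_S\ll P_0$. So assume that the variance is positive.

Let $\mathcal E$ be the set of exposed secrets with $\Delta_S>0$, and let $\pi=\mathbb P(S\in\mathcal E)$. By Cauchy–Schwarz in $L^2(P_0)$,
$$\pi\sqrt{\frac{\operatorname{Var}_{P_0}\varphi}{2n}}\le\mathbb E_S[\mathbf 1_{\mathcal E}\Delta_S]=\big\langle\varphi-a_0,\ \mathbb E_S[\mathbf 1_{\mathcal E}(L_S-1)]\big\rangle\le\sqrt{\operatorname{Var}_{P_0}\varphi}\,\sqrt{\mathbb E\big[\chi(S,S')\mathbf 1\{S,S'\in\mathcal E\}\big]}.$$
Lemmas 10 and 11 now give
$$\frac{\pi^2}{2n}\le\pi^2\gamma+3p\exp(-m/512).$$
Use $n\gamma\le1/4$, $np\le k^3$ and $m\ge1200q^2\log k$ to obtain
$$\pi^2\le12k^3\exp(-m/512)\le\exp(-m/1024).$$
The same argument applies to exposed secrets with $\Delta_S<0$. So any one query exposes at most a $2\exp(-m/2048)$ fraction of the secrets.

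Suppose that an algorithm as in the theorem exists. Run it with every query answered by its exact mean under $P_0$. Since $P_0$ is a valid input with mean zero, the output satisfies $\|\hat\mu\|_{2,k}\le R\sqrt\epsilon$ with probability at least $2/3$. The number of queries is at most
$$d^t\le4^{\ell t}\le4^{m/2^{13}}\le\exp(m/4096).$$

Draw $S$ independently of this run. The probability that some query exposes $S$ is at most $2\exp(-m/4096)\le0.1$.

Consider the oracle for $P_S$ that answers $a_0$ whenever this is legal, and $a_S$ otherwise. If no query exposes $S$, it produces the same run. So with probability at least $2/3-0.1$, the algorithm on $P_S$ returns $\hat\mu$ with $\|\hat\mu\|_{2,k}\le R\sqrt\epsilon$. Such an output is incorrect, because $\|\mu_S\|_{2,k}=\|\mu_S\|>2R\sqrt\epsilon$. Hence, for some fixed $S$, the failure probability exceeds $1/3$. This is a contradiction. ∎

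### A.2 Proof of Corollary 5

For the first claim, suppose that the algorithm makes at most $d^t$ queries for a constant $t\geq1$. In the dimension given by Theorem 4, $\log d=O(\log k)$. For large $k$, we therefore have $k^{2+o(1)}(\log d)^a\le k^{2+c/t}$ and $R\le k^{c/t}$. This contradicts the theorem.

For the second claim, take $t=c\log k/(2a\log\log k)$. For large $k$, we have $\log d\le\log^2k$. Thus
$$k^{c/t}=(\log k)^{2a}\ge\max\{R,(\log d)^a\},$$
and Theorem 4 shows that more than $d^t$ queries are needed. ∎

### A.3 Proof of Theorem 6

Let $x_1,\dots,x_n$ be the samples in the enlarged space. The averaged likelihood ratio has the expansion
$$\mathbb E_S\prod_{i=1}^nL_S(x_i)=\sum_{J\subseteq[n]}\Lambda_J,\qquad\Lambda_J=\mathbb E_S\prod_{i\in J}\big(L_S(x_i)-1\big).$$
Under $P_0^{\otimes n}$, the $\Lambda_J$ are orthogonal, and $\mathbb E\Lambda_J^2=\mathbb E\,\chi(S,S')^{|J|}$. The test $T$ is orthogonal to every $\Lambda_J$ with $|J|>t^2$.

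By Cauchy–Schwarz, the squared difference of the two means of $T$ is at most $\operatorname{Var}_{P_0^{\otimes n}}T$ times
$$\sum_{1\le e\le t^2}\binom ne\,\mathbb E\chi^e\le\sum_{e\ge1}(n\gamma)^e+3\exp(-m/512)\sum_{1\le e\le t^2}(np)^e\le2\lambda^{-2}+6k^{3t^2-2q^2}\le4\lambda^{-2}.$$
The first inequality uses Lemmas 10 and 11. The second uses (1) and $m\ge1200q^2\log k$. The third uses $q\ge2^{13}t$. ∎

### A.4 Proof of Theorem 8

By Lemma 16, Assumption 12 holds with probability at least $1-\delta$. Lemma 13 then gives the error bound. Algorithm 1 approximately solves at most $r+1$ semidefinite programs of size $\operatorname{poly}(d)$, so it runs in polynomial time. If all the weights vanish, which can happen only when Assumption 12 fails, it returns zero. ∎

## B Probability Results

We state the two quoted results used in Section 5.

**Lemma 17** (Kahane's convexity inequality; [Kah85], see also [RV14]). Let $(\xi_i)$ and $(\zeta_i)$ be finite centered Gaussian vectors with $\mathbb E\xi_i\xi_{i'}\le\mathbb E\zeta_i\zeta_{i'}$ for all $i,i'$. Let $p_i\ge0$, and let $\Psi:[0,\infty)\to\mathbb R$ be convex with at most polynomial growth. Then
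$$\mathbb E\,\Psi\Big(\sum_ip_ie^{\xi_i-\mathbb E\xi_i^2/2}\Big)\le\mathbb E\,\Psi\Big(\sum_ip_ie^{\zeta_i-\mathbb E\zeta_i^2/2}\Big).$$

**Lemma 18** (Bernstein's maximal inequality; [BLM13, Chapter 2]). Let $z_1,\dots,z_r$ be independent copies of $z$. Let $\psi_1,\dots,\psi_K$ be functions with $|\psi_e|\le b$ and $\operatorname{Var}\psi_e(z)\le v$. Then
$$\mathbb E\max_{e\le K}\Big|\frac1r\sum_{i=1}^r\psi_e(z_i)-\mathbb E\psi_e(z)\Big|\le C\Big(\sqrt{\frac{v\log(2K)}r}+\frac{b\log(2K)}r\Big).$$
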